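\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\real}{\mathbb{R}}
\newcommand{\Ptime}{\ensuremath{\mathsf{P}}}
\newcommand{\PPAD}{\ensuremath{\mathsf{PPAD}}}
\newcommand{\CLS}{\ensuremath{\mathsf{CLS}}}
\newcommand{\PSPACE}{\ensuremath{\mathsf{PSPACE}}}
\newcommand{\SharpP}{\ensuremath{\mathsf{\#P}}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\dist}{dist}

\title{On the Universality of Locally Tractable Game Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
What can a game dynamic do if each step must be computed in polynomial time, but the number of steps is unlimited? Biggar, Papadimitriou and Piliouras called such dynamics \emph{locally tractable}, and conjectured that they cannot always converge to Nash equilibria unless $\Ptime=\PPAD$. Wang has since shown that they can. We determine which behaviors they can reproduce in general. Say that one dynamic \emph{simulates} another if, after an exponentially small change of coordinates, their directions agree everywhere up to an exponentially small error. Consider nondegenerate two-player games with at least seven strategies in all, and dynamics normalized in a thin layer along the boundary. We prove that a dynamic can be simulated by a locally tractable one \emph{if and only if} (1) its direction is computable in polynomial \emph{space}, and (2) it has the same fixed point indices as some locally tractable dynamic. This follows from an $h$-principle for polynomial-time computation, which holds for any number of players. As an application, every polynomial-space rule selecting an equilibrium of index $+1$ is implemented by a locally tractable, globally Nash-convergent dynamic, in which all but an exponentially small fraction of the trajectories run to the selected equilibrium along a nearly straight line. Condition (2) is a real restriction unless $\PSPACE=\Ptime^{\SharpP}$.
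\end{abstract}

\section{Introduction}

Finding a Nash equilibrium is $\PPAD$-complete \cite{DGP,CDT}. A learning process, however, has no deadline, and what limits it is the effort that can be spent on a single step. It is therefore natural to ask how a bound on this local effort restricts the long-run behavior.

Milionis, Papadimitriou, Piliouras and Spendlove \cite{MPPS} found a degenerate game in which topology alone forbids global convergence to the Nash equilibria. Biggar, Papadimitriou and Piliouras \cite{BPP} observed that in nondegenerate games the obstacle, if any, must be computational. They studied \emph{locally tractable} dynamics, those that can be evaluated at each profile in polynomial time. They proved that walking straight to an equilibrium (their \emph{Type 1} dynamic) is not locally tractable unless $\Ptime=\PPAD$, and that, in a model with bounded precision, a tractable dynamic with a tractable Lyapunov function would give $\PPAD=\CLS$. They conjectured that any locally tractable Nash-convergent dynamic would give $\Ptime=\PPAD$, and they asked for a theory connecting local running time to global topology.

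Wang \cite{Wang} has since built locally tractable Nash-convergent dynamics in several models of evaluation, including a polynomial-size circuit for two-player games. This settles one instance of a much larger question. Hardness might well return once we prescribe more of the phase portrait: which equilibria are stable, which one is reached, or by what route. \emph{Which phase portraits are compatible with local tractability?}

Our main finding is an answer to this question, up to speed and exponentially small errors (Theorem~\ref{thm:main}). In nondegenerate two-player games there are exactly two constraints. The direction of motion must be computable in polynomial space, and the fixed point indices at the equilibria must be those of some locally tractable dynamic. The second constraint is met by the standard indices of game theory, which all payoff-improving dynamics share. So, for these indices, a property that survives changes of coordinates and of speed, and exponentially small perturbations, cannot distinguish polynomial time from polynomial space.

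For example, let $z^*$ be the equilibrium found by the Lemke--Howson algorithm, whose computation is $\PSPACE$-complete in general \cite{GPS}, or the equilibrium of index $+1$ with the greatest welfare. (Finding any equilibrium of index $+1$ is already $\mathsf{PPADS}$-complete \cite{KPPY}.) We obtain a locally tractable dynamic which converges from every starting point and has a Lyapunov function, and whose trajectories, from all but a $2^{-k}$ fraction of the starting points, stay within $2^{-k}$ of the straight line to $z^*$ (Theorem~\ref{thm:select}). Thus the intractable Type 1 dynamic has a tractable look-alike. There is no conflict with \cite{BPP}: we do not compute the Lyapunov function in polynomial time, and the drift toward $z^*$ may take exponentially many steps to show. Some exceptional starting points are needed, for a reason that combines topology with complexity. An index is a signed count, and so a tractable simulation of Type 1 from \emph{all} points would let a $\SharpP$ oracle compute $z^*$ (Proposition~\ref{prop:sharp}).

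It has long been known that one trajectory of an efficiently computable differential equation can carry out a polynomial-space computation \cite{Kawamura,PV}; see \cite{BB,Bournez} for recent characterizations of this kind. Our task is different, because the motion is prescribed at every point and there is no spare coordinate for a clock or a memory. Every trajectory must move the right way, although evaluating the dynamic at a point cannot tell which way that is. The proof has two halves. First we decorate a tractable dynamic with a fixed pattern of fine oscillations, and show that the desired dynamic can be bent so as to make an acute angle with the result. This is a variant of Gromov's convex integration \cite{Gromov}. The acute angle provides a clock, which we then use to run a reversible computation in the low-order digits of the profile. Here we use Barrington's commutator technique \cite{Barrington}, in the polynomial-space form due to Cai and Furst \cite{CF}.

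To summarize, we prove the following:
\begin{itemize}[nosep]
\item In finite games, a polynomial-space deformation of a locally tractable dynamic can itself be simulated tractably (Theorem~\ref{thm:h}).
\item In nondegenerate two-player games, polynomial space and the indices are the only obstacles to tractable simulation (Theorem~\ref{thm:main}).
\item The indices are a real obstacle unless $\PSPACE=\Ptime^{\SharpP}$ (Proposition~\ref{prop:sharp}).
\item Every polynomial-space selection of an index $+1$ equilibrium is implemented by a locally tractable, globally Nash-convergent dynamic (Theorem~\ref{thm:select}).
\end{itemize}

\noindent Section~\ref{sec:prelim} gives the definitions. Section~\ref{sec:h} proves the deformation theorem, Section~\ref{sec:char} the characterization, and Section~\ref{sec:select} the application. The last section discusses what remains open.

\section{Preliminaries}\label{sec:prelim}

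\subsection*{Games}
Let $G$ be a finite normal-form game with rational utilities in $[0,1]$. Its set $X$ of mixed profiles is a product of simplices, whose affine hull we identify isometrically with $\real^d$. \emph{We assume throughout that $d\ge5$}; for two players this means at least seven strategies in all. We write $c$ for the uniform profile, $Z$ for the set of Nash equilibria, and $M=X\setminus Z$. For a pure strategy $a$, let $x_a$ be its probability, $\pi_a(x)$ its expected utility, and $\rho_a(x)\ge0$ the gain, if any, from switching to it. Let $\Pi$ be the nearest-point projection onto $X$. For $x,x'\in X$ and any vector $V$, the displacement $F=\Pi(x+V)-x$ satisfies
\begin{equation}\label{eq:proj}
V\cdot F\ge|F|^2,\qquad V\cdot(x'-x)\le|F|\,(|V|+\operatorname{diam}X).
\end{equation}

An \emph{instance} is a game $G$ with an accuracy parameter $k\ge1$, and its size is $N=|G|+k$. All objects below are families indexed by instances, and all polynomials are increasing and independent of the instance. The \emph{depth} of $x\in M$ is
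\[
t(x)=N+\log_2\frac{N}{\sum_a\rho_a(x)^2}\ \ge N .
\]
It is $C^1$, tends to infinity at $Z$, and changes by at most $1/2$ within distance $2^{-t(x)-2}$ of $x$. At a rational profile it is polynomial in $N$ and the length of the profile.

A two-player game is \emph{nondegenerate} if no mixed strategy has more pure best responses than the size of its support. Then $Z$ consists of finitely many rational points of polynomial length, at most one for each support. Moreover $t(x)$ is polynomially related to $N+|\log\dist(x,Z)|$. Indeed, $F(x)=\Pi(x+\pi(x))-x$ vanishes exactly on $Z$, and $X$ is covered by polytopes of polynomial description length on which $F$ is affine. Hoffman's bound \cite{Hoffman} and Cramer's rule give $|F|\ge2^{-\poly(N)}\dist(x,Z)$, while $|F|^2\le\pi\cdot F\le\sum_a\rho_a\le\poly(N)\dist(x,Z)$.

\subsection*{Computation}
A function on $M$ is \emph{moderate} if it is bounded by $2^{P(t(x))}$ for some polynomial $P$. A positive function is \emph{appreciable} if its reciprocal is moderate. We use the usual oracle model for real arguments \cite{Ko}. A moderate map on $M$, with a moderate local Lipschitz constant, is
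\begin{itemize}[nosep]
\item \emph{easy} if it is $C^1$ and can be evaluated to within $2^{-j}$ in time $\poly(t(x),j)$;
\item \emph{feasible} if it can be evaluated to within $2^{-j}$ in space $\poly(t(x),j)$.
\end{itemize}
The same words apply to maps with further arguments, and, with $N$ in place of $t(x)$, to objects that do not depend on a point of $M$.

Polynomial space allows integration and search through exponentially long lists. In particular, by mollifying, a feasible map can be approximated within any $2^{-q(t)}$ by a feasible $C^1$ map. We shall also choose vectors \emph{in general position}, meaning at an appreciable distance from some bad set. Each time, a neighborhood of the bad set with a suitably small appreciable radius has tiny volume. Hence a good vector with polynomially many bits exists, and a deterministic search, testing on an exponentially fine net, finds one in polynomial space.

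A \emph{collar} is a set $\{x\in M:\min_ax_a\le2^{-P(t(x))}\}$, for a polynomial $P$. A \emph{cutoff} is a $C^1$ function with values in $[0,1]$. For every collar there is an easy cutoff, of the form $\prod_a\varphi(2^{P(t)}x_a)$, which equals $1$ outside it and $0$ on a thinner collar.

\subsection*{Dynamical Systems}
\begin{definition}
A \emph{dynamic} is a continuous field $v:X\to\real^d$ with $x+v(x)\in X$, vanishing exactly on $Z$, whose norm is appreciable and whose local Lipschitz constant is moderate on $M$. It is \emph{locally tractable} if it is $C^1$ on $X$ and easy on $M$.
\end{definition}

A locally tractable $u$ can be run in continuous time, $\dot x=u(x)$, or in discrete time, $x\mapsto x+u(x)$. The lower bound on the speed makes the \emph{direction} of $u$ computable in polynomial time. Without it, a hard dynamic can be made to look tractable by slowing it down, as in \cite[Theorem 3.1]{Wang}.

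The \emph{index} of a field $V$ at an isolated fixed point of $x\mapsto\Pi(x+V(x))$ is the fixed point index of this map. It is unchanged by deformations that create no fixed point on the boundary of a neighborhood. Taking $V=\pi$ gives the \emph{standard index} of an equilibrium. In a nondegenerate two-player game the standard indices are $\pm1$, are given by the sign of a determinant, and sum to $+1$ \cite{Shapley,GPSt,GW}. A dynamic $v$ with $\pi\cdot v>0$ on $M$ has the standard indices, since every convex combination of $\pi$ and $v$ has positive inner product with $v$. A locally tractable example is the following variant of the Brown--von Neumann--Nash dynamic, where $b$ ranges over the strategies of the owner of $a$:
\begin{equation}\label{eq:bnn}
w(x)_a=\frac1N\Bigl(\rho_a^2-x_a\sum_b\rho_b^2\Bigr),\qquad \pi\cdot w=\frac1N\sum_a\rho_a^3 .
\end{equation}

A \emph{robust Lyapunov function} for $v$ is a continuous $L:X\to\real$, which is $C^1$ on $M$ with moderate gradient, such that $-\nabla L\cdot v$ is appreciable. We do not ask that it be computable. If $Z$ is finite and a locally tractable dynamic has such a function, then by LaSalle's principle every trajectory converges to one equilibrium. The dynamic is then \emph{globally Nash-convergent}, the strongest notion in \cite[Definition 2.1]{BPP}.

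\subsection*{Simulation}
\begin{definition}
Let $q$ be a polynomial. A \emph{$q$-small change of coordinates} is a homeomorphism $h$ of $X$ which is the identity on $Z$ and on some collar, is a $C^1$ diffeomorphism of $M$ with $Dh$ and $(Dh)^{-1}$ moderate, and satisfies $|h(x)-x|\le2^{-q(t(x))}$. A dynamic $u$ \emph{simulates} $v$ with accuracy $q$ if, for such an $h$,
\[
\angle\bigl(Dh(x)u(x),\,v(h(x))\bigr)\le2^{-q(t(x))}\qquad\text{for all }x\in M .
\]
We say that $v$ \emph{can be simulated tractably} if for every $q$ some locally tractable $u$ does this.
\end{definition}

Already for $q(t)=t$ both errors are below $2^{-k}$, and they tend to zero at the equilibria.

Since $h$ does not move the boundary, we fix the behavior there. A dynamic is \emph{normalized} if it is a positive multiple of $c-x$ on some collar; that is, nearly extinct strategies are reintroduced. Any dynamic can be normalized by changing it in a thin layer.

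\begin{lemma}\label{lem:collar}
For every dynamic $v$ and polynomial $q$ there are a normalized dynamic $v'$ with the same indices, and a collar of width at most $2^{-q(t)}$, such that $\angle(v',v)\le2^{-q(t)}$ outside the collar, and $v'$ crosses its inner boundary away from $\partial X$ at an appreciable rate. If $v$ is feasible or locally tractable, so is $v'$. If $v$ has a robust Lyapunov function $L$, then $v'$ has one, $L'$, with $L\le L'\le L+2^{-q(t)}$.
\end{lemma}
\begin{proof}
Let $\delta_i=2^{-P_i(t)}$ for $i=1,2,3$, each polynomial being chosen large after the previous one. Let $\varphi$ be a cutoff equal to $0$ on $[0,\frac14]$ and to $1$ on $[\frac12,\infty)$, and put
\[
\beta=1-(1-\delta_1)\prod_a\varphi(x_a/\delta_2),\qquad v_\tau=(1-\tau\beta)v+\tau\beta(c-x),\qquad v'=\delta_3v_1 .
\]
The collar is $\{\min_ax_a\le\delta_2\}$, and $\beta=\delta_1$ outside it. If $\tau\beta\le\delta_1$, then $v_\tau$ is very close to $v$. If $\tau\beta\ge\delta_1$ and $x_a\le\delta_2$, then $(v_\tau)_a\ge\tau\beta c_a-x_a\ge\delta_1/2N$, because $v_a\ge-x_a$. So no $v_\tau$ vanishes on $M$, and the claims about $v'$ follow.

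Put $L'=L+\sqrt{\delta_2}\sum_a(1-x_a/\delta_2)_+^2$. Its derivative along $v_1$ is
\[
\nabla L\cdot v_1-\frac{2}{\sqrt{\delta_2}}\sum_a(1-x_a/\delta_2)_+(v_1)_a ,
\]
plus terms from $\nabla\delta_2$ which carry a factor $\sqrt{\delta_2}\,P_2'(t)$ and are negligible. If every $x_a\ge\delta_2/2$, the first term is appreciably negative and the second is not positive. Otherwise the second term is at most $-\delta_1/(2N\sqrt{\delta_2})$, and it dominates.
\end{proof}

\section{An $h$-Principle for Local Tractability}\label{sec:h}

An $h$-principle says that a problem can be solved as soon as homotopy theory does not forbid it. In this section we prove one for polynomial-time computation. The games may be degenerate and may have any number of players.

\begin{theorem}\label{thm:h}
Let $v$ and $w$ be normalized dynamics, with $w$ locally tractable. Suppose that there is a feasible homotopy $\gamma:M\times[0,1]\to S^{d-1}$ from $v/|v|$ to $w/|w|$ which is constant on some collar. Then $v$ can be simulated tractably.

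If $v$ has a robust Lyapunov function $L$ and the accuracy is high enough, the simulation $(u,h)$ can be chosen so that $L\circ h$ is a robust Lyapunov function for $u$, and also decreases at every step $x\mapsto x+u(x)$ with $x\in M$.
\end{theorem}

We first give a general way of producing changes of coordinates, and then break the homotopy into $O(d)$ simple moves. The two halves of the argument follow.

\subsection{Separating Scales}
For an integer $i$, the $i$th \emph{shell} is $\{|t-i|<1\}$, and its \emph{core} is $\{|t-i|\le0.9\}$. Shells of the same parity are disjoint.

A \emph{tower} has $m\le\poly(N)$ stages, each with an assigned parity. It consists of $C^1$ maps $V_0(x)$, $V_j(x,y_1,\dots,y_j)$ and $H_j(x,y_1,\dots,y_j)$, for $1\le j\le m$, where $x\in M$, and the $y_j$ and all values lie in $\real^d$. We require the following, uniformly in $j$ and the $y$'s.
\begin{enumerate}[label=(T\arabic*),nosep]
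\item $V_j$, $H_j$, their first derivatives, and $(I+\partial_{y_j}H_j)^{-1}$ are moderate.
\item If $x$ lies in no core with the parity of stage $j$, then $H_j=0$ and no map of the tower depends on $y_j$. All $H_j$ vanish on a common collar.
\item $|(I+\partial_{y_j}H_j)V_j-V_{j-1}|\le\Delta(t)$ and $\|\partial_{y_j}H_j\|+2\le A(t)$, where $\Delta$ is nonincreasing, and $A$ is nondecreasing and moderate.
\end{enumerate}

\begin{lemma}\label{lem:tower}
Given a tower and a polynomial $q$, let $R$ be a large enough polynomial with integer coefficients. Put $s_j=2^{-jR(i+2j)}$ on the $i$th shell, for each $i$ with the parity of stage $j$. Then $u(x)=V_m(x,x/s_1,\dots,x/s_m)$ is $C^1$ with moderate derivative, and there is a $q$-small change of coordinates $h$ with
\[
|Dh\,u-V_0\circ h|\le2^{-q(t)}+mA(t+1)^m\Delta(t-1).
\]
\end{lemma}
\begin{proof}
Put $u_j(x)=V_j(x,x/s_1,\dots,x/s_j)$ and $h_j(x)=x+s_jH_j(x,x/s_1,\dots,x/s_j)$. By (T2) these are well defined and $C^1$ on $M$. Each $1/s_j$ is moderate, and so are their derivatives.

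Fix $x$, let $\epsilon=2^{-R(t(x)-1)}$, and let $O(\cdot)$ hide moderate factors independent of $R$. Near $x$, the map $h_j$ moves points by $O(s_j)=O(\epsilon)$. So all points that we meet have depth within $1/4$ of $t(x)$, and the indices of their shells differ by at most $2$. Hence $s_j/s_l\le\epsilon$ at these points whenever $l<j$, and the chain rule gives
\[
Dh_j=I+\partial_{y_j}H_j+O(\epsilon),\qquad u_{j-1}\circ h_j=u_{j-1}+O(\epsilon).
\]
Thus $h_j$ is a local diffeomorphism, $(Dh_j)^{-1}$ is moderate, and $\|Dh_j\|\le A$. It is the identity on a collar, and it moves every other point by much less than its distance to $Z\cup\partial X$. So on each component of the interior of $M$ it is a proper local diffeomorphism, properly homotopic to the identity. It is therefore a covering of degree one, that is, a diffeomorphism.

By (T3), $|Dh_j\,u_j-u_{j-1}\circ h_j|\le\Delta+O(\epsilon)$. For $h=h_1\circ\dots\circ h_m$, the difference $Dh\,u_m-u_0\circ h$ is the sum of these $m$ errors, the $j$th multiplied by $D(h_1\circ\dots\circ h_{j-1})$. Since $A(t+1)^m$ is moderate, a large $R$ gives the result.
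\end{proof}

\subsection{Shortening the Homotopy}
We may assume that $\gamma$ is $C^1$. To see this, make it constant near both ends, mollify $\gamma-w/|w|$, add back $w/|w|$, and rescale to unit length. This changes $\gamma(\cdot,0)$ by as little as we like and preserves the other hypotheses.

The paths $\gamma(x,\cdot)$ may be exponentially long, but we can afford only polynomially many stages. The next lemma, an effective relative of the bounded-width theorem of Calder and Siegel \cite{CS}, is the main reason for assuming $d\ge5$.

\begin{lemma}\label{lem:moves}
There are feasible $C^1$ fields $\alpha_0=\gamma(\cdot,0),\alpha_1,\dots,\alpha_m=w/|w|$ of norm at most $2$, with $m=O(d)$ and $\alpha_{j-1}-\alpha_j=f_j\xi_j$, such that:
\begin{enumerate}[label=(\alph*),nosep]
\item $\xi_j$ is a constant unit vector, and $\xi_j$ and a parity for $j$ are computable in polynomial time;
\item $|f_j|\le1$, and $f_j$ vanishes on a collar and wherever $t$ is not within $0.8$ of an integer of that parity;
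\item $\dist(\alpha_j,\real\xi_j)\ge1/20$ wherever $f_j\ne0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\lambda(x)$ be an easy cutoff, equal to $1$ when $t$ is within $0.3$ of an even integer and to $0$ when it is within $0.3$ of an odd one. Split $\gamma$ into the homotopies $\gamma(x,s\lambda)$ and $\gamma(x,\lambda+s(1-\lambda))$. Each is constant unless $t$ is within $0.7$ of an integer of one parity. We treat them separately, one shell at a time. Call the current one $\gamma$. Let $\chi$ be an easy cutoff which vanishes where (b) requires, and equals $1$ wherever $\gamma(x,\cdot)$ is not constant. Let $K\ge1$ be a moderate Lipschitz constant of $\gamma$ on the shell, and let $\delta=1/(20K)$.

For $B_0,B_1\in[0,1]^{d-1}$ put $b(s)=(1,B_0+sB_1)$. Call $s$ an \emph{$\eta$-hit} of $x$ if $\gamma(x,s)$ is within $\eta$ of the ray $\real_+b(s)$.

\smallskip\noindent\emph{Claim:} For an appreciable $\eta$ and for $B_0,B_1$ in general position, any two $\eta$-hits of the same $x$ are within $\delta$ of each other.

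A $3\eta$-hit at $(x,s)$ determines $B_0+sB_1$ up to $O(d\eta)$. So for fixed $(x,s,s')$ with $|s-s'|\ge\delta/2$, the pairs $(B_0,B_1)$ for which both $s$ and $s'$ are $3\eta$-hits have volume at most $O(d\eta/\delta)^{2d-2}$. A net of mesh $\eta/(4K)$ in the set of triples has a moderate number times $\eta^{-(d+2)}$ points. The bad volume is thus a moderate number times $\eta^{d-4}$, which proves the claim.

\smallskip
Let $\vartheta(x,s)$ be a cutoff equal to $1$ on $\frac34\eta$-hits and supported on $\eta$-hits, and put
\[
\sigma(x)=\frac{\int_0^1s\,\vartheta\,ds}{\delta\eta/(8K)+\int_0^1\vartheta\,ds}.
\]
If $x$ has an $\eta/2$-hit, then $\int\vartheta\,ds\ge\eta/(4K)$, and so the hit is within $2\delta$ of $\sigma(x)$. Choose a cutoff $\varphi$ equal to $0$ on $[0,3\delta]$ and to $1$ on $[4\delta,1]$. Choose a smooth $\varsigma\ge0$ equal to $0$ on $[0,4\delta]$, with $\sigma-5\delta\le\varsigma(\sigma)\le\sigma-4\delta$ afterwards. Put $s_-=\varsigma(\sigma)$, $s_+=1-\varsigma(1-\sigma)$, $\varphi_-=2\chi\varphi(\sigma)$ and $\varphi_+=2\chi\varphi(1-\sigma)$. Suppressing $x$, consider the eight fields
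\begin{gather*}
\gamma(0),\quad\gamma(0)-\varphi_-b(0),\quad\gamma(s_-)-\varphi_-b(s_-),\quad\gamma(s_-),\\
\gamma(s_+),\quad\gamma(s_+)-\varphi_+b(s_+),\quad\gamma(1)-\varphi_+b(1),\quad\gamma(1).
\end{gather*}
They coincide where $\chi=0$. We check that the segments between consecutive ones stay at distance at least $\eta/2$ from the origin. If $\varphi_->0$, then $[0,s_-]$ contains no $\eta/2$-hit, which takes care of the first and third segments. The second is a single point if $\varphi(\sigma)<1$. If $\chi<1$, then $\gamma$ is constant, and the second segment consists of the points $\gamma(s)-\varphi_-b(s)$ with $s\le s_-$. In the remaining case $\varphi_-=2$, and the first coordinate is at most $-1$ on the whole segment. The fourth segment has length at most $10\delta K=1/2$. The last three are symmetric to the first three.

Rescale the eight fields to unit length, and bisect the arcs between them a constant number of times. We get $O(1)$ feasible unit fields, with consecutive ones within $1/1000$ of each other. Pass from one of them, $\alpha$, to the next by changing one coordinate at a time. To add $fe_l$, let $\kappa$ be a cutoff equal to $1$ if $\dist(\alpha,\real e_l)\le1/10$ and to $0$ if this distance is at least $1/5$, and add in turn
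\[
(1-\kappa)f\,e_l,\qquad\kappa f\,(e_l+e_{l+1}),\qquad-\kappa f\,e_{l+1}
\]
with indices modulo $d$. All intermediate fields are within $1/500$ of $\alpha$, so each move satisfies (c).
\end{proof}

\subsection{Steering into a Half-Space}
The field $v$ may point against $w$. We now change coordinates so that it points everywhere into a half-space that is known in polynomial time.

\begin{lemma}\label{lem:steer}
For every polynomial $q$ there are an easy field $\nu$ within $1/100$ of $w/|w|$, a feasible field $V$, and a $q$-small change of coordinates $h$, such that $\nu\cdot V$ is appreciable, $V=\nu=w/|w|$ on a collar, and $|Dh\,V-\alpha_0\circ h|\le2^{-q(t)}$.
\end{lemma}
\begin{proof}
We build a tower with one stage for each move of Lemma~\ref{lem:moves}. Let $\mu_j=32^{-j}/100$ and $\kappa_j=\mu_{j-1}/4$. Let $\zeta_j(\theta)$ run uniformly, with period $1$, around a fixed unit circle in $\xi_j^\perp$. Let $\chi_j$ be an easy cutoff which equals $1$ on the support of $f_j$, vanishes on a collar, and is supported in the cores with the parity of $j$. Put
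\[
\omega_j=\sum_{l\le j}\kappa_l\,\chi_l(x)\,\zeta_l(\xi_l\cdot y_l),\qquad\text{so that }|\omega_j|\le1/100 .
\]
These oscillations are easy. Starting from $V_0=\alpha_0$, we shall maintain
\begin{equation}\label{eq:margin}
(\alpha_j+\omega_j)\cdot V_j\ge\mu_j|V_j|>0 .
\end{equation}

Consider stage $j$. Drop the subscript from $f,\xi,\zeta,\kappa,\chi$, and let $\theta=\xi\cdot y_j$. Let $\bar\alpha$ be the projection of $\alpha_j+\omega_{j-1}$ onto $\xi^\perp$. Near the support of $f$ we have $|\bar\alpha|>1/50$. There, let $\zeta^\perp$ be the component of $\zeta$ orthogonal to $\bar\alpha$, and define
\[
n(\theta)=|\bar\alpha|^2+\kappa\,\bar\alpha\cdot\zeta,\qquad
J=\frac{\int_0^1n^{-1}\,d\theta}{\int_0^1|\zeta^\perp|^2n^{-1}\,d\theta},\qquad
b(\theta)=\frac J\kappa\,\zeta^\perp+\frac{1-J|\zeta^\perp|^2}{n}\,\bar\alpha .
\]
Here $n/|\bar\alpha|^2\in[\frac78,\frac98]$, and the mean of $|\zeta^\perp|^2$ is at least $\frac12$, so $J\le3$. It follows directly that
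\[
b\perp\xi,\qquad\int_0^1b\,d\theta=0,\qquad(\bar\alpha+\kappa\zeta)\cdot b=1,\qquad|b|\le4/\kappa .
\]
In words, moving with velocity $b$ leads nowhere, yet counts as steady progress when measured by the oscillating field. With $\tau=f\,\xi\cdot V_{j-1}$, put
\[
\Theta=\frac{2f\tau}{\sqrt{\tau^2+\kappa^2|V_{j-1}|^2}},\qquad D=\Theta\;\xi\cdot V_{j-1},\qquad V_j=V_{j-1}+D\,b(\theta),\qquad H_j=-\Theta\int_0^\theta b .
\]
Where $f=0$ this means $V_j=V_{j-1}$ and $H_j=0$. The matrix $I+\partial_{y_j}H_j=I-\Theta\,b\,\xi^{T}$ has inverse $I+\Theta\,b\,\xi^{T}$ and maps $V_j$ to $V_{j-1}$. So (T3) holds with $\Delta=0$.

We have $D\ge0$ and $2|\tau|-2\kappa|V_{j-1}|\le D\le2|\tau|$, and $\chi=1$ wherever $D\neq0$. Therefore
\begin{align*}
(\alpha_j+\omega_j)\cdot V_j&=(\alpha_{j-1}+\omega_{j-1})\cdot V_{j-1}-\tau+\kappa\chi\,\zeta\cdot V_{j-1}+D\\
&\ge2\kappa|V_{j-1}|+\frac D2\ \ge\ \frac\kappa8\Bigl(|V_{j-1}|+\frac{4D}\kappa\Bigr)\ \ge\ \mu_j|V_j| ,
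\end{align*}
which is \eqref{eq:margin}. The same inequalities give $2\kappa/3\le|V_j|/|V_{j-1}|\le1+8/\kappa$, so every $|V_j|$ lies between $2^{-O(m^2)}$ and $2^{O(m^2)}$. Each stage is thus a formula with moderate derivatives in the data of the previous stage, and the chain rule gives (T1). Condition (T2) is clear.

Apply Lemma~\ref{lem:tower}, and let $V$ and $\nu$ be $V_m$ and $w/|w|+\omega_m$ at $y_j=x/s_j$. Evaluating the $m$ stages with polynomially many guard bits shows that $V$ is feasible. The field $\nu$ is easy, since its formula involves neither the $f_j$ nor the intermediate $\alpha_j$.
\end{proof}

\subsection{Computing in the Low-Order Digits}
We need a reversible computer whose only register is one real number, with arbitrary initial contents. Let $\mathcal D$ be the group of smooth diffeomorphisms of $\real$ that commute with $z\mapsto z+1$ and are the identity near the integers. The next lemma combines the method of \cite{Barrington,CF} with a classical commutator identity for maps with disjoint supports \cite{Epstein}. Related results for Thompson's groups appear in \cite{BFLW}.

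\begin{lemma}\label{lem:barrington}
There are $g\in\mathcal D$ and a smooth, polynomial-time computable, $1$-periodic function $\psi$ with
\begin{equation}\label{eq:readout}
\sum_{l=0}^{99}\Bigl[\psi\bigl(g(z+\tfrac l{100})\bigr)-\psi\bigl(z+\tfrac l{100}\bigr)\Bigr]=1\qquad\text{for all }z,
\end{equation}
and with the following property. For every predicate $\beta(p)\in\{0,1\}$ in $\PSPACE$ there are paths $\Gamma^p_s\in\mathcal D$, $0\le s\le1$, from the identity to $g^{\beta(p)}$, whose velocity fields $Y^p(s,z)$ are computable in polynomial time. The first derivatives of $\Gamma^p_s$, $(\Gamma^p_s)^{-1}$ and $Y^p$ in $s$ and $z$ are bounded by $2^{\poly(|p|)}$.
\end{lemma}
\begin{proof}
Let $\delta=1/100$. Fix $P,Q\in\mathcal D$, computable in polynomial time together with their derivatives, which act on $[0.4,0.6]$ as the dilation by $2$ about $\frac12$ and the translation by $\delta$. Then $g=[P,Q]=PQP^{-1}Q^{-1}$ is the translation by $\delta$ on $[0.45,0.55]$.

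Let $\psi_0$ be a smooth step, equal to $0$ up to $\frac12$ and to $1$ from $\frac12+\delta$ on. Let $\psi$ agree with $\psi_0$ from $0$ to the right end of the support of $g$ in $(0,1)$, and then return to $0$ before $1$. On $[0,1]$ we have $\psi(g(z))-\psi(z)=\psi_0(z+\delta)-\psi_0(z)$, so the sum in \eqref{eq:readout} telescopes to $1$.

For $J=(\frac12,\frac12+\delta)$, the intervals $g^{-1}J$, $J$ and $gJ$ are disjoint. Fix a similarly computable $S\in\mathcal D$ which squeezes the supports of $P$ and $Q$ into $J$ (modulo $1$), and put $P'=SPS^{-1}$, $Q'=SQS^{-1}$. Now $[P',g]$ is $P'$ times a map supported in $gJ$, and $[Q',g^{-1}]$ is $Q'$ times a map supported in $g^{-1}J$. Their commutator is therefore $[P',Q']=SgS^{-1}$. Hence for all bits $a,b$,
\[
g^{1-ab}=g\,S^{-1}\bigl[[Q',g^{-b}],[P',g^{a}]\bigr]S .
\]
By the completeness of quantified Boolean formulas \cite{SM}, $\beta(p)$ is the value of a complete binary tree of NAND gates, of polynomial depth, whose leaves are computable in polynomial time. Substituting the identity recursively gives a word for $g^{\beta(p)}$ in the letters $\mathrm{id},g,S,P',Q'$ and their inverses. Its length is exponential, and any given letter can be found in polynomial time by descending the tree. Every completed subword has value $\mathrm{id}$ or $g^{\pm1}$. So every partial product equals a product of polynomially many letters, and it and its inverse have derivative $2^{\poly(|p|)}$.

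Let $\Gamma^p$ apply the letters one after another, in equal time slots. A letter $\ell$ is applied through the maps $\mathrm{id}+\varphi\cdot(\ell-\mathrm{id})$, where $\varphi$ rises smoothly from $0$ to $1$ and is constant near the ends of the slot. The velocity field depends only on the current letter.
\end{proof}

\begin{lemma}\label{lem:compute}
Let $\nu$ be easy with $\frac12\le|\nu|\le2$, and put $U_0=\nu/|\nu|^2$. Let $V$ be feasible, with $\nu\cdot V=1$ and with $V=U_0$ on a collar. For every polynomial $q$ there are an easy field $u$, with $\nu\cdot u=1$ and with $u=U_0$ on a collar, and a $q$-small change of coordinates $h$, such that $|Dh\,u-V\circ h|\le2^{-q(t)}$.
\end{lemma}
\begin{proof}
\emph{Reduction to bits.} Take a partition of unity subordinate to the shells, and refine it on the $i$th shell by product bump functions on a grid of mesh $2^{-\poly(i)}$. Replace $V-U_0$ on each bump by its value at the grid point, written in signed binary with $\poly(i)$ digits. Project onto $\nu(x)^\perp$, and multiply by a collar cutoff equal to $1$ wherever $V\ne U_0$. This approximates $V-U_0$, as well as we like, by a locally finite sum
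\[
E=\sum_p\beta(p)E_p .
\]
The index $p$ lists the instance, a shell, a grid point, a coordinate, a sign and a binary place. The predicate $\beta$ is in $\PSPACE$. The fields $E_p$ are uniformly easy, are orthogonal to $\nu$, and vanish on a common collar. On the $i$th shell, only the moderately many indices belonging to shells $i-1,i,i+1$ matter. We build a tower with
\[
V_j=U_j+\lambda_jE,\qquad \lambda_0=1,\qquad\nu\cdot U_j=1,
\]
in which the fields $U_j$ and the scalars $\lambda_j$ are easy, and $\lambda_mE=0$.

\smallskip\emph{Stages.} There are $m=2(d+1)$ stages, one for each parity and each $l\in\{0,\dots,d\}$. On the $i$th shell of its parity, a stage uses the cubical grid of side $\ell=2^{-T(i)}$, translated by $\frac{l\ell}{d+1}(1,\dots,1)$. The polynomial $T$ will be chosen last. A given coordinate is closer than $\ell/(2d+2)$ to a wall for at most one $l$, so each point is at least that far from all walls of some grid. We can therefore give each stage easy cutoffs $\chi,\chi',\chi''$ such that:
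\begin{itemize}[nosep]
\item $\chi'=1$ on the support of $\chi$, and $\chi''=1$ on the support of $\chi'$;
\item $\chi''$ vanishes near the walls, outside the cores of its parity, and on a collar;
\item wherever $E\ne0$, some stage has $\chi=1$.
\end{itemize}
On each cube that meets the support of $\chi''$, choose easy orthonormal fields $\nu_1,\nu_2\perp\nu$. For this, apply Gram--Schmidt to two coordinate vectors along which $\nu$ is approximately smallest at the center $x^\circ$ of the cube. Split $E_p=E_p^1+E_p^2$, where $E_p^2=(E_p\cdot\nu_1)\nu_1$. Then $E_p^r$ is orthogonal to $\nu$ and to $\nu_r$.

\smallskip\emph{One stage.} Freeze $x,y_1,\dots,y_{j-1}$. We describe a motion of a point $y\in\real^d$, whose velocity depends only on the \emph{clock} $\theta=\nu\cdot y$ and the \emph{registers} $z_r=\nu_r\cdot y$, and is $1$-periodic in $\theta$. First we define a velocity $C\perp\nu$, which vanishes for $\frac12\le\theta\le1$. Divide $[0,\frac12]$ evenly among the triples $(p,r,l)$ in lexicographic order, where $p$ matters on the current shell, $r\in\{1,2\}$ and $0\le l\le99$. In the slot of $(p,r,l)$, write $z=z_r+l/100$, and let $C$ do four things in turn, each with a smooth time profile vanishing near its ends:
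\begin{enumerate}[nosep]
\item translate $y$ by $-\psi(z)\chi\lambda_{j-1}E_p^r$;
\item move $y$ along $\nu_r$ so that $z$ follows the velocity field $Y^p$ from $s=0$ to $s=\chi'$;
\item translate $y$ by $+\psi(z)\chi\lambda_{j-1}E_p^r$, using the current value of $z$;
\item retrace step 2.
\end{enumerate}
The velocity $C$ is easy: to evaluate it we need one $E_p$ and one letter of one word.

Steps 1 and 3 do not change $z_r$, so steps 2 and 4 cancel. If $\chi\ne0$, then $\chi'=1$, and step 2 applies $g^{\beta(p)}$. By \eqref{eq:readout}, the hundred slots of $(p,r)$ translate $y$ by exactly $\beta(p)\chi\lambda_{j-1}E_p^r$, \emph{whatever the initial contents of the registers}. In total, $C$ translates $y$ by $\chi\lambda_{j-1}E$.

Fix a smooth periodic $\varphi\ge0$ of mean $1$, supported in $(\frac12,1)$ modulo $1$, and put
\[
\Phi=1-\chi''+\chi''\varphi(\theta),\qquad U_j=U_0+\Phi\cdot(U_{j-1}-U_0)+C,\qquad\lambda_j=\Phi\,(1-\chi)\lambda_{j-1}.
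\]
Under $\dot y=V_j$ the clock advances at unit speed. If $\chi'=0$, then $C=0$. If $\chi'>0$, then $\Phi=0$ while $C$ acts, and $U_0$ does not disturb the registers. In both cases one period translates $y$ by
\[
U_0+\chi\lambda_{j-1}E+\bigl(U_{j-1}-U_0+(1-\chi)\lambda_{j-1}E\bigr)=V_{j-1}.
\]
Let $H(\theta,z_1,z_2)$ be the integral of $V_{j-1}-V_j$ along the trajectory through $y$, since the clock last showed an integer. The integral over a full period is zero, so $H$ is $C^1$ and periodic in $\theta$. The map $y\mapsto y+H$ is a diffeomorphism that carries this motion to the uniform motion with velocity $V_{j-1}$. Hence
\begin{equation}\label{eq:cell}
\bigl(I+\partial_\theta H\,\nu^T+\partial_{z_1}H\,\nu_1^T+\partial_{z_2}H\,\nu_2^T\bigr)V_j=V_{j-1}.
\end{equation}
At any moment, the motion since the start of the period is a translation followed by at most a hundred slots. By Lemma~\ref{lem:barrington}, it and its inverse have moderate derivatives, in $y$ and in the frozen parameters. So $H$, its derivatives, and the inverse of the matrix in \eqref{eq:cell} are moderate. Moreover, the bounds on $V_j$, on $\partial_\theta H$ and $\partial_{z_r}H$, and on this inverse \emph{do not depend on $T$}, because they involve only the values of the cutoffs.

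\smallskip\emph{The tower.} To obtain $V_j$ and $H_j$ as functions of $y_j$, substitute $\theta=\nu(x^\circ)\cdot y_j$ and $z_r=\nu_r(x^\circ)\cdot y_j$. Near the walls $V_j=V_{j-1}$ and $H_j=0$, so these are $C^1$ maps satisfying (T2). The matrix $I+\partial_{y_j}H_j$ differs from the one in \eqref{eq:cell} only in that $\nu,\nu_1,\nu_2$ are evaluated at $x^\circ$ instead of $x$. So for large $T$ we have (T1), and (T3) holds with $A$ independent of $T$ and with $\Delta(t)$ equal to $2^{-T(t-1)}$ times a moderate factor independent of $T$. Choose $T$ to make $mA(t+1)^m\Delta(t-1)$ as small as needed, and apply Lemma~\ref{lem:tower}. The scalar $\lambda_m$ contains the factor $1-\chi$ of every stage, so $\lambda_mE=0$. Thus $u=U_m(x,x/s_1,\dots,x/s_m)$ is easy.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:h}}
Lemma~\ref{lem:steer} gives $\nu$, $V$ and a change of coordinates $h_1$. Apply Lemma~\ref{lem:compute} to $V/(\nu\cdot V)$, with an accuracy that absorbs the moderate factors $\|Dh_1\|$ and $\nu\cdot V$. This gives an easy field $u_0$ and a change of coordinates $h_2$. For $h=h_1\circ h_2$, the angle between $Dh\,u_0$ and $v\circ h$ is as small as required.

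Put $u=2^{-P(t)}u_0$ on $M$ and $u=0$ on $Z$. For a large polynomial $P$, this field is $C^1$ on $X$. Its norm is appreciable, because $\nu\cdot u_0=1$. Also $x+u(x)\in X$, because $u$ points toward $c$ on a collar and is much shorter than the width of that collar. So $u$ is a locally tractable dynamic that simulates $v$.

Let $L$ be a robust Lyapunov function for $v$. Since $-\nabla L\cdot v/|v|$ is appreciable and $\nabla L$ is moderate, a small enough angle makes $-\nabla(L\circ h)\cdot u_0$ appreciable. Finally, let $\epsilon=2^{-P(t(x))}$. Following $u_0$ from $x$ for time $\epsilon$ lowers $L\circ h$ by an appreciable multiple of $\epsilon$, and ends within a moderate multiple of $\epsilon^2$ of $x+u(x)$. Both multiples are independent of $P$. So for large $P$ the discrete step lowers $L\circ h$ too. \qed

\section{The Characterization Theorem}\label{sec:char}

From now on, games are nondegenerate and have two players.

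\begin{theorem}\label{thm:main}
Let $v$ be a normalized dynamic that depends only on the game. Then $v$ can be simulated tractably if and only if
\begin{enumerate}[label=(\arabic*),nosep]
\item its direction $v/|v|$ is feasible, that is, computable in polynomial space; and
\item some locally tractable dynamic has the same index as $v$ at every equilibrium.
\end{enumerate}
Condition (2) holds whenever $v$ has the standard indices. The two conditions are sufficient even if $v$ depends on $k$, and robust Lyapunov functions are inherited as in Theorem~\ref{thm:h}.
\end{theorem}

\subsection{Indices Determine the Homotopy Class}
We need a polynomial-space version of Hopf's degree theorem \cite{MilnorT}. We begin with two standard constructions, in quantitative form. Part (b) is the birth of a pair of critical points, as in \cite{MilnorH}.

\begin{lemma}\label{lem:local}
Let $n\ge3$.
\begin{enumerate}[label=(\alph*),nosep]
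\item Let $(a_i)$ and $(b_i)$ be feasible lists of the same moderate number of points in a ball in $\real^n$. In each list, let the points be appreciably far from each other and from the boundary. Then a feasible isotopy of the ball, supported in a set of any prescribed appreciable volume, carries each $a_i$ to $b_i$. It and its inverse have moderate derivatives up to any fixed order.
\item There is a smooth function on $\real^n$, equal to $x_1$ outside a bounded set, whose only critical points are a nondegenerate minimum and a nondegenerate saddle of Morse index one. It depends only on $x_1$ and $|x'|$, where $x'=(x_2,\dots,x_n)$, in a way independent of $n$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Choose tiny vectors $e'$ and then $e$ in general position, and use the paths $a_i\to a_i+ie\to b_i+ie+e'\to b_i$. Two of the middle segments meet only if $e$ lies in a certain parallelogram. So in each of the three rounds the segments have appreciable lengths and are appreciably far apart. Push each point along its segment, inside a thin cylinder with coordinates $(s,y)$, by the map $(s,y)\mapsto(s+\chi(y)(\varphi(s)-s),y)$. Here $\varphi$ is a suitable increasing diffeomorphism of the axis and $\chi$ is a smooth cutoff. Scaling $\chi$ gives the isotopy.

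(b) Take $x_1-A(x_1)B(|x'|^2)$. Here $A\ge0$ is a bump with $A'=1$ at exactly two points, at which $A''\ne0$. The function $B$ has $B(0)=1$, has $B'<0$ on $[0,1)$, and vanishes from $1$ on. At a critical point $A'B=1$, so $A>0$ and $B'<0$, which forces $x'=0$.
\end{proof}

\begin{lemma}\label{lem:hopf}
Let $v$ and $w$ be normalized dynamics with feasible directions and the same indices. Then there is a feasible homotopy $M\times[0,1]\to S^{d-1}$ between their directions which is constant on a collar.
\end{lemma}
\begin{proof}
Rescale both fields to unit length, and extend them to $\real^d\setminus Z$ by the direction of $c-x$. Composing with the radial retraction onto $X$ shows that the index at $z$ is the degree of $-v$ on a small sphere about $z$. Fix balls $B_z$ about the equilibria, of appreciable radius, whose doubles are disjoint. We first construct the homotopy outside these balls. For this purpose we may change the fields freely inside them.

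\smallskip\emph{Regular zeros.} Inside $B_z$, multiply $v$ by a cutoff vanishing near $z$, mollify, and subtract a tiny constant vector, tapering these changes off before the boundary. The mollified field has moderate second derivatives. Cover the points where its Jacobian is at most $\eta$ in absolute value by cubes of side $\eta$. As in the proof of Sard's theorem, the $\eta^2$-neighborhood of their image has volume at most a moderate number times $\eta^{1/d}$. So, for a vector in general position, the derivative has a moderate inverse wherever the new field nearly vanishes. Its zeros are then appreciably far apart, and can be listed to any precision in polynomial space. Do the same for $w$.

\smallskip\emph{The same zeros.} In each ball the two fields have the same signed number of zeros. Make the one with fewer zeros constant on a tiny ball, and insert there disjoint scaled copies of the gradient of the function in Lemma~\ref{lem:local}(b), until the numbers of zeros of each sign agree. Precompose $v$ with a diffeomorphism from Lemma~\ref{lem:local}(a), so that the zeros coincide, sign for sign. Call their set $Y$.

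Near each zero, replace both fields by their linearizations. The two matrices have determinants of the same sign, so a QR factorization of their quotient gives a feasible path between them, of moderate length, through matrices with moderate inverses. Let the matrix of $v$ follow this path as the distance to the zero decreases. Now $v=w$ within an appreciable distance of $Y$.

\smallskip\emph{Sliding.} Choose a point $p$ well inside one of the balls and appreciably far from $Y$. Let $\Omega$ be a ball about $p$ whose inner half contains $X$ and all the doubled balls. Add to $v$ a tiny vector $b$, times a cutoff which equals $1$ wherever $v\neq w$ and vanishes near $Y$, near $\partial\Omega$ and outside $\Omega$. The new field is linearly homotopic to the old one on the complement of $Y$. It is opposite to $w$ at $x$ only if $b=-v(x)-\lambda w(x)$ for some $\lambda\ge0$. As $x$ runs over the rays from $p$ through the points of $Y$, these vectors fill moderately many two-dimensional surfaces. So for $b$ in general position there is an appreciable $\eta$ with this property: on all rays within angle $2\eta$ of these special rays, and away from $Y$, the segment from $v(x)$ to $w(x)$ stays appreciably far from the origin.

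Let $\sigma$ be a cutoff on directions from $p$, equal to $0$ within $\eta$ of a special ray and to $1$ beyond $2\eta$. For $x\in\Omega$ outside the balls, let $x'$ be the point reached by moving away from $p$, a fraction $\sigma$ of the way to $\partial\Omega$. Outside $\Omega$ let $x'=x$. The homotopy at $x$ evaluates $v$ along the segment from $x$ to $x'$, passes linearly from $v(x')$ to $w(x')$, and evaluates $w$ on the way back. The first and last parts stay away from $Y$, because $x'=x$ near the special rays. The middle part stays away from zero, by the choice of $b$ if $\sigma<1$, and because $v(x')=w(x')$ if $\sigma=1$. The homotopy is constant outside $\Omega$.

\smallskip\emph{Returning to $M$.} Deform the inclusion of $M$ into $\real^d\setminus Z$ in two steps. First push the points of a very thin collar radially away from $c$, so that a thinner collar lands outside $\Omega$. The original fields are constant along these paths. Then push each punctured $B_z$ radially out of itself, within its double. Throughout, the image of $x$ remains appreciably far from $Z$. Call the final map $\Psi$. The deformation joins $v$ to $v\circ\Psi$ and $w$ to $w\circ\Psi$, and the homotopy above joins $v\circ\Psi$ to $w\circ\Psi$. All three are feasible, and constant on the thinner collar. Concatenate them and rescale to unit length.
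\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
For sufficiency, normalize the dynamic in (2) by Lemma~\ref{lem:collar}, and apply Lemma~\ref{lem:hopf} and Theorem~\ref{thm:h}. For the standard indices, \eqref{eq:bnn} is a witness to (2).

Conversely, let $(u,h)$ be a tractable simulation with accuracy $q(t)=t$. The map $h\circ(\mathrm{id}+\tau u)\circ h^{-1}$ has the indices of $u$ for $0<\tau\le1$, because the fixed point index is invariant under conjugation. For small $\tau$, its displacement makes an acute angle with $v$ on the boundary of a given small neighborhood of an equilibrium. So $u$ and $v$ have the same indices, which is (2).

To compute the direction of $v$ at $x$ within $2^{-j}$, let $t_0$ be the depth of $x$ for $k=1$. There is $\rho=2^{-\poly(t_0,j)}$ such that, within distance $\rho$ of $x$, the depth varies by at most $1$ and the direction of $v$ by at most $2^{-j-4}$. Take $k=j+\log_2(1/\rho)+10$. Starting at $x$, make Euler steps along $u$ of a small appreciable length, rounded to polynomially many bits. Since $u$ is easy and $Dh^{\pm1}$ are moderate, the length and precision can be chosen so that $h$ maps the endpoints of each step to points whose difference is appreciable, and within angle $2^{-j-2}$ of $v(x)$. So the steps reach distance $\rho/2$ from $x$. As $h$ moves points by at most $2^{-k}$, the direction of the total displacement is the desired approximation. Only the current point need be stored, which proves (1). \qed

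\subsection{An Obstacle That Survives}
Let a rule select an equilibrium $z^*$ in every game. The Type 1 dynamic of \cite{BPP}, slowed so that it rests at all equilibria, is $2^{-t}(z^*-x)$, where we take $k=1$ in the definition of $t$. It has index $+1$ at $z^*$ and index $0$ at all other equilibria. If the rule is computable in polynomial space, then the normalized version of this dynamic satisfies (1). But it is unlikely always to satisfy (2).

\begin{proposition}\label{prop:sharp}
If a locally tractable dynamic has index $+1$ at $z^*$ and $0$ at all other equilibria, then $z^*$ is computable in polynomial time with a $\SharpP$ oracle. If such a dynamic exists for every polynomial-space rule selecting an equilibrium of standard index $+1$, then $\PSPACE=\Ptime^{\SharpP}$.
\end{proposition}
\begin{proof}
Normalize the dynamic and extend its direction as in Lemma~\ref{lem:hopf}. Its index at $z$ is a degree on the boundary of a cube of appreciable side about $z$. Triangulate this boundary at a fine appreciable mesh, and round the field at the vertices. The degree is then the signed number of simplices whose image meets a fixed, lexicographically perturbed ray. Each sign is computable in polynomial time. Sum the indices over all equilibria that use a given strategy $a$, enumerating them by their supports. The sum is a difference of two $\SharpP$ functions, and it tells whether $z^*$ uses $a$. The support determines $z^*$.

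For the second claim, take a $4\times4$ coordination game whose payoff matrices are diagonal with positive diagonal entries. It is nondegenerate, and its pure equilibria have standard index $+1$. Encode a quantified Boolean formula in one entry, and let the rule choose between two pure equilibria according to its truth.
\end{proof}

\section{Nash-Convergent Dynamics with a Prescribed Limit}\label{sec:select}

The obstacle just described can be confined to an exponentially small set of starting points.

\begin{theorem}\label{thm:select}
Let a polynomial-space rule select an equilibrium $z^*$ of standard index $+1$ in every nondegenerate two-player game with $d\ge5$. Then there is a locally tractable dynamic such that:
\begin{enumerate}[label=(\alph*),nosep]
\item it is globally Nash-convergent, in both continuous and discrete time;
\item every equilibrium of standard index $+1$ is asymptotically stable;
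\item for all but a $2^{-k}$ fraction of the profiles $x\in X$, the continuous-time trajectory from $x$ converges to $z^*$ and stays within $2^{-k}$ of the segment from $x$ to $z^*$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:main} we may design the dynamic in polynomial space, provided that it has the standard indices.

Choose an interior point $o$ of $X$ in general position, so that it is appreciably far from $\partial X$ and from every line through two equilibria, and so that $r_*=|z^*-o|$ is appreciable but very small. We use polar coordinates $x=o+r\vartheta$. Each equilibrium $z$ has coordinates $(r_z,\vartheta_z)$, and the directions $\vartheta_z$ are appreciably far apart. Write $\vartheta_*$ for the direction of $z^*$. Fix an appreciable $r_0$ such that the ball of radius $10r_0$ about $o$ lies in $M$.

\smallskip\emph{A function of the direction.} Let $K$ equilibria have index $-1$, so that $K$ equilibria other than $z^*$ have index $+1$. Start from $g_0(\vartheta)=-\vartheta\cdot\vartheta_*$. By Lemma~\ref{lem:local}(b), insert $K$ pairs of a minimum and a saddle, in tiny disjoint discs inside $\{|g_0+\frac12|\le0.01\}$. Call the result $g_1$; we can ensure $|g_1-g_0|\le0.01$.

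Let $D_2$ be a M\"obius dilation of the sphere which fixes $\pm\vartheta_*$, and sends the complement of a tiny cap about $-\vartheta_*$ into $\{g_0\le-\frac34\}$. Lemma~\ref{lem:local}(a), in a stereographic chart, gives a map $D_1$ with support of tiny measure such that $D=D_2\circ D_1$ fixes $\vartheta_*$ and matches the other $\vartheta_z$ with the new critical points: minima for index $+1$, saddles for index $-1$. Put $g=g_1\circ D$. Its critical points are one maximum and the $\vartheta_z$. We have $g(\vartheta_*)=-1$, and $|g(\vartheta_z)+\frac12|\le0.02$ for $z\neq z^*$. Also $g\le-\frac34$ outside a set of directions whose measure is any appreciable number we choose.

Choose disjoint caps of appreciable radius about the $\vartheta_z$, on each of which $g$ varies by at most $0.02$ and $|\nabla g|$ is at least an appreciable multiple of $|\vartheta-\vartheta_z|$. Let $R(\vartheta)$ be smooth and zero outside the caps, with $0\le R\le r_z$ on the cap of $z$ and $R=r_z$ on its inner half.

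\smallskip\emph{The Lyapunov function.} Let $g^{(r)}$ equal $g_0$ for $r\le r_0/3$, pass from $g_0$ to $g_1$ by convex combinations on $[r_0/3,2r_0/3]$, pass from $g_1$ to $g$ along the isotopy to $D$ on $[2r_0/3,r_0]$, and equal $g$ afterwards. Let $\varphi_1$ be a smooth nondecreasing function equal to $r/(3r_0)$ for $r\le2r_0$ and to $1$ for $r\ge4r_0$. Let $\varphi_2$ be a smooth cutoff equal to $0$ for $r\le r_0$ and to $1$ for $r\ge2r_0$. For an appreciable $\epsilon$, much smaller than everything chosen so far, put
\[
L(x)=\varphi_1(r)\,g^{(r)}(\vartheta)+\epsilon\,\varphi_2(r)\,\bigl(r-R(\vartheta)\bigr)^2 .
\]
We study $L$ on the polytopes $X_\tau=o+\tau(X-o)$, for $1\le\tau\le2$.

\smallskip\noindent\emph{Claim:} On $X_2$ we have $|\nabla L|\ge2^{-\poly(N)}\dist(x,Z)$. Each equilibrium is a nondegenerate minimum of $L$ if its standard index is $+1$, and a nondegenerate saddle of Morse index one otherwise.

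For $r\le2r_0$ it suffices that the first term of $L$ have an appreciable gradient. For $r\le2r_0/3$ this term is linear, except over the tiny discs, where its radial derivative is close to $-1/(6r_0)$. For $2r_0/3\le r\le2r_0$ it is $rg_1(\vartheta)/(3r_0)$ composed with a diffeomorphism, and $0$ is a regular value of $g_1$.

For $r\ge2r_0$ the term $\varphi_1\nabla g$ dominates the angular gradient, except very near the critical directions of $g$. There $R$ is constant, so the angular gradient is exactly $\varphi_1\nabla g/r$, and $\partial_rL=\varphi_1'g+2\epsilon(r-R)$. Near the maximum, $g>0$ and $R=0$, so $\partial_rL\ge2\epsilon r$. Near $\vartheta_z$ we have $g<0$, and $\varphi_1'\ne0$ only if $r<r_z$, so $|\partial_rL|\ge2\epsilon|r-r_z|$. Near $z$ itself, $L=g(\vartheta)+\epsilon(r-r_z)^2$. This proves the claim.

\smallskip\noindent\emph{Claim:} For every $x\in X_2\setminus Z$ there is $x'\in X$ with $-\nabla L(x)\cdot(x'-x)\ge2^{-\poly(N)}\dist(x,Z)^2$.

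This is clear if $X$ contains a ball about $x$ of radius $2^{-\poly(N)}\dist(x,Z)$, and in particular if $r\le4r_0$. Otherwise try $x'=o-r_0\nabla L/|\nabla L|$, which gives $r\,\partial_rL+r_0|\nabla L|$. This works unless $2\epsilon r(R-r)>r_0|\nabla L|/2$. In that case $r<R(\vartheta)$, so $\vartheta$ lies in the cap of some $z$. The angular gradient is $(\nabla g+2\epsilon(R-r)\nabla R)/r$, so $|\vartheta-\vartheta_z|\le\Lambda\epsilon(r_z-r)$ for a moderate $\Lambda$ independent of $\epsilon$. By convexity, $X$ contains the ball of radius $10r_0(1-r/r_z)$ about $o+r\vartheta_z$. For small $\epsilon$, the point $x$ lies in the inner half of this ball, and $|x-z|\le2(r_z-r)$. So we are in the clear case after all.

\smallskip\emph{The dynamic.} By the second claim and \eqref{eq:proj}, $F=\Pi(x-\nabla L)-x$ is a feasible dynamic with robust Lyapunov function $L$. The same claim shows that the fixed points remain exactly $Z$ when $\Pi$ is replaced by the projection onto $X_\tau$. For $\tau=2$ every equilibrium is interior. So the index of $F$ at $z$ is the sign of the Hessian determinant of $L$, which is the standard index.

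Let $\chi$ be a cutoff equal to $1$ on $\{r\ge3r_*,\ L\le-\frac23\}$ and supported in $\{r\ge2r_*,\ L\le-0.6\}$. This support contains no equilibrium. On it $g\le-0.6$, so $\vartheta$ lies in no cap except possibly that of $z^*$, and $\partial_rL\ge2\epsilon r_*$. Hence
\[
v=(1-\chi)F+\chi\,(o-x)
\]
also has the standard indices and the robust Lyapunov function $L$. Normalize $v$ by Lemma~\ref{lem:collar}, obtaining $L'$, and simulate the result by $(u,h)$, both with high accuracy. The function $L'\circ h$ proves (a). It has a strict local minimum at every equilibrium of index $+1$, which proves (b).

For (c), discard the profiles with $g(\vartheta)>-\frac34$, those with $r<4r_*$, and those in a thin layer along $\partial X$ which is wider than the collar. Since $X$ has appreciable volume, our choices can make these a fraction at most $2^{-k}$, with $r_*\le2^{-k}/10$. Take the trajectory from any remaining profile, and consider its image under $h$. This image starts with $L'\le-0.7$, so it stays in $\{L\le-\frac23\}$, where the only equilibrium is $z^*$. By Lemma~\ref{lem:collar} it never enters the collar. So wherever $r\ge3r_*$ it heads toward $o$, up to an angle as small as we like. It follows the segment to $o$ until $r=3r_*$, and never afterwards leaves the ball $r\le3r_*$. Since $h$ is close to the identity, (c) follows.
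\end{proof}

\section{Discussion}

Biggar, Papadimitriou and Piliouras asked how local polynomial-time computation constrains the global behavior of a dynamic. For nondegenerate two-player games, and at exponentially fine resolution, Theorem~\ref{thm:main} gives the answer: it imposes a polynomial bound on space, it constrains the indices, and it imposes nothing else.

The dynamics built here are not proposed as models of players. They use the whole payoff table, their Lipschitz constants are exponential, and their fine oscillations need not improve anybody's payoff. They do show where a complexity-theoretic impossibility theorem for Nash learning must look. If it is to exclude something that polynomial space permits, it has to use either a constraint on the indices, as Proposition~\ref{prop:sharp} does, or a hypothesis that simulation need not preserve, such as uncoupledness or a polynomial Lipschitz constant.

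We leave three questions open. The first is whether the results extend to $d\le4$. The other two would sharpen the two sides of Theorem~\ref{thm:main}.

\begin{problem}
Which assignments of indices to equilibria are realized by locally tractable dynamics? They must sum to $+1$, and by the proof of Proposition~\ref{prop:sharp} they must be differences of $\SharpP$ functions.
\end{problem}

\begin{problem}
Can the error in direction be removed, so that a homeomorphism carries the trajectories of a locally tractable dynamic exactly onto those of $v$?
\end{problem}

\end{document}
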